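# Learning Decision Trees With Several Hidden Module Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree with module nodes over $Z_N^n$ branches on values $ax_i \pmod N$. We ask whether such a tree can be learned in time polynomial in $\log N$ when its edges are labeled by intervals and each variable is tested with several unrelated, unknown coefficients. We show that it can, for any fixed number $k$ of coefficients per variable. A tree with $s$ leaves is exactly learnable with equivalence and membership queries in deterministic time $(ns\log N)^{\mathrm{poly}(k)}$. The same bound holds for every boolean function of $s$ interval tests on $k$ unknown linear forms modulo $N$ in all $n$ variables, and in particular for Bohr sets of rank $k$ of any density. The modulus is arbitrary and need not be factored. An algorithm that is also polynomial in $k$ would learn boolean DNF, even for $n=1$.

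## 1 Introduction

The difficulty of learning a decision tree depends on the tests allowed at its nodes. Bshouty [9] proved that trees whose nodes read single variables are learnable with equivalence and membership queries, in time polynomial in the sizes of the tree and of the alphabet. Multiplicity automata [5] give the same conclusion for wider classes. Over a large alphabet $Z_N$, however, an example has only $n\log N$ bits, and one wants time polynomial in $\log N$.

Two kinds of nodes have been studied over $Z_N$. For *less-than* nodes, Beimel and Kushilevitz [6] obtained time polynomial in $n$, $\log N$ and the number $s$ of leaves. For *module* nodes, which have an edge for each value of $ax_i \pmod N$, Chen and Meng [12] learn trees in which all nodes share one unknown coefficient $a$. Only $\gcd(a,N)$ matters in their setting, so they try every divisor of $N$. Other work on modular tests [10, 13] also concerns equations.

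What happens when a node compares a module function with a threshold? The coefficient itself now matters, and there are $N$ candidates for it. If a variable is tested with two unrelated coefficients, then in general no change of variable $x\mapsto bx$ turns the tests into ordinary comparisons. A leaf is described by a Bohr set, which may be exponentially large and exponentially sparse at the same time.

Recovering a coefficient from such tests is a form of the hidden number problem. The gcd method of [2] treats a single coefficient and particular balanced predicates. The lattice method of [7] needs about $\sqrt{\log N}$ leading bits of $ax$ for uniformly random $x$. The Fourier method of [1] approximates a function under the uniform distribution, so it misses sparse leaves. Automata methods take time polynomial in $N$. We know of no earlier exact learning algorithm with time polynomial in $\log N$, even for one variable and two coefficients.

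In this paper we give deterministic algorithms, with running time $(ns\log N)^{\mathrm{poly}(k)}$, for two classes.

- All boolean functions of $s$ tests "$a_j\cdot x \bmod N$ lies in the interval $I$", where the vectors $a_1,\dots,a_k\in Z_N^n$ and the intervals are unknown (Theorem 7.1).
- All trees with $s$ leaves, module nodes and interval edges that use at most $k$ coefficients on each variable. More generally, a tree may use $k$ linear forms on each block of a given partition of the variables (Theorem 7.2).

The case $k=1$ of the second class contains the trees of both [6] and [12].

The main tool is a procedure that encloses the almost periods of a function in an explicit Bohr set of low rank. It maintains a lattice of candidate coefficients. Whenever the rank of this lattice exceeds the number of hidden forms, some direction is nearly invisible to the target, and membership queries find such a direction. We stretch the lattice along these directions until a dimension can be dropped.

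The scheme of adding a coordinate, rescaling gradually and removing long vectors, with the determinant as a measure of progress, is that of van Hoeij and Novocin [14]. Here the rescaling must be discovered by queries. We also borrow Gaussian measures on lattices [4], localization to Bohr sets [8], dissociated sets [11], and the counterexample analysis for multiplicity automata [5].

Section 2 gives the model and some standard facts, and section 3 defines the trees. In sections 4 and 5 we develop the lattice procedure. In section 6 we use it to deal with the hidden forms one at a time. Section 7 contains the learning algorithms, and section 8 lists open problems.

## 2 The Learning Model

We use Angluin's model [3]. A membership query at $x$ returns $f(x)$. An equivalence query with a hypothesis $h$ returns "yes" if $h=f$, and otherwise an arbitrary point where they differ. Our hypotheses are boolean circuits. The learner is given $n$, $k$, and $N\ge2$ in binary. We may also give it a size bound $s\geq 2$, since it can try $s=2,4,8,\dots$ and abandon each run that exceeds its time bound.

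Logarithms are to base 2. The degree of a *polynomial* bound may be $\mathrm{poly}(k)$. The letter $C$ denotes a quantity bounded by $2^{\mathrm{poly}(k)}$, not necessarily the same at each occurrence.

Let $G=Z_N^n$ and $\lambda=\lceil n\log N\rceil$. We also read an element $\xi\in G$ as the *form* $\xi(x)=(\xi\cdot x)/N\in\mathbb R/\mathbb Z$. For a subgroup $H$, the forms vanishing on $H$ make up $H^\perp$. For $\theta\in\mathbb R/\mathbb Z$, let $\langle\theta\rangle$ be its representative in $(-1/2,1/2]$, let $\|\theta\|=|\langle\theta\rangle|$, and let $e(\theta)=e^{2\pi i\theta}$. For a measure $\mu$ on $G$, put $\hat\mu(\xi)=\sum_x\mu(x)e(\xi(x))$.

**Fact 1** [15, 16, 17]. *For a rational lattice $\mathcal L$ of rank $\mathrm{poly}(k)$, one can compute in polynomial time a shortest nonzero vector, a vector closest to a given point, and a basis with $\prod_i|b_i|\le C\det\mathcal L$. Linear systems over $\mathbb Z$ or $Z_N$ can be solved in polynomial time.*

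We call such a basis *reduced*. Its dual basis satisfies $|b_i^*|\le C/|b_i|$. Hence the dual basis is also reduced, and $\sum_i|n_i||b_i|\le C|\sum_in_ib_i|$ for all coefficients $n_i$.

A *signed sum* is a linear combination with coefficients in $\{0,1,-1\}$. Two of the subset sums of any $\lambda+1$ elements of $G$ coincide, which gives the next fact.

**Fact 2.** *In any sequence of $\lambda+1$ elements of $G$, some term is a signed sum of its predecessors.*

**Fact 3.** *Given generators $g_1,\dots,g_t$ of a finite abelian group and a common multiple $m$ of their orders, one can construct, with $\mathrm{poly}(t,\log m,1/\eta)$ operations, a multiset on which every nontrivial character has average at most $\eta$ in absolute value.*

This follows by derandomized squaring [18]. Take the elements $2^ig_j$ for $0\le i\le\log m$ and equally many zeros, say $d$ elements in all. A nontrivial character has nonpositive real part at one of them, so the bias is at most $1-1/(2d)$. Replace the multiset by the sums along the edges of an explicit expander with normalized second eigenvalue at most $\gamma$ in absolute value and degree $\gamma^{-O(1)}$. This turns bias $\beta$ into at most $\gamma+(1-\gamma)\beta^2$. Use $O(\log d)$ rounds with $\gamma=1/10$ to reach $\beta\le1/3$, and then rounds with $\gamma=\beta^2$ to reach $\eta$.

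## 3 Decision Trees With Module Nodes and Interval Edges

Each internal node of our trees is labeled by a module function $a\cdot x \pmod N$ with $a\in G$. It has at least two outgoing edges, labeled by cyclic intervals that partition $Z_N$. An example follows the edge whose interval contains the value of the function. Leaves are labeled by 0 or 1.

Suppose that the variables are partitioned into blocks known to the learner. A tree has *$k$ forms per block* if each node involves only one block, and at most $k$ different module functions occur for each block. When the blocks are single variables, the nodes are $ax_i\pmod N$ with at most $k$ coefficients for each $i$.

Most of the work concerns a single block. We call $F:G\to\{0,1\}$ a *$(K,s)$-function* if there are forms $a_1,\dots,a_K$ and nonempty sets $T_1,\dots,T_K\subset\mathbb R/\mathbb Z$, each of at most $s$ *cut points*, with the following property: $F(x)$ depends only on which arc of the complement of $T_j$ contains $a_j(x)$, for $j=1,\dots,K$. The values $a_j(x)$ are multiples of $1/N$, so we may and do take all cut points irrational.

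For $m\in\mathbb Z^K$ write $m\cdot a=\sum_jm_ja_j$. A function $\Phi:G\to[0,1]$ is *$(K,p)$-tame* if, for some forms $a_1,\dots,a_K$,
$$\Phi(x)=\sum_{m\in\mathbb Z^K}c(m)\,e((m\cdot a)(x)),\qquad |c(m)|\le w(m),\qquad\sum_mw(m)\le p,$$
where the *weight* $w$ depends only on $|m_1|,\dots,|m_K|$ and is nonincreasing in each.

**Lemma 3.1.** *If $p\ge(3s\log N)^K$, then any average of translates of a $(K,s)$-function is $(K,p)$-tame.*

**Proof.** For $|m|\le N/2$, the $m$-th Fourier coefficient of a cyclic interval in $Z_N$ has absolute value at most $1/(1+|m|)$. A $(K,s)$-function is a sum of at most $s^K$ products of interval tests, one test for each form. So we can take $w(m)=\prod_js/(1+|m_j|)$ when all $|m_j|\le N/2$, and $w(m)=0$ otherwise. The total weight is at most $(3s\log N)^K$. Averaging translates does not increase any $|c(m)|$. □

The next partition is a Whitney decomposition. It is used only in the analysis. For an integer $D\geq1$, let
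$$T_j^+=\{t+i/q:\ t\in T_j,\ 1\le q\le D,\ 0\le i<q\}.$$

**Lemma 3.2.** *Given a $(K,s)$-function and $\Lambda\ge1$, there is a partition of $G$ into $O(sD^2\Lambda\log N)^K$ clusters such that any $x,x'$ in the same cluster satisfy*
$$\Lambda\|a_j(x'-x)\|<\operatorname{dist}(a_j(x),T_j^+)\qquad(1\le j\le K).$$

**Proof.** For each $j$, partition the multiples of $1/N$ as follows. Those at distance less than $1/N$ from $T_j^+$ are singletons. Their distance is positive because $T_j^+$ consists of irrationals. Group the others by the nearest point of $T_j^+$, the side on which they lie, and the range $[(1+1/\Lambda)^i/N,(1+1/\Lambda)^{i+1}/N)$ containing their distance. There are $O(sD^2\Lambda\log N)$ groups, and each satisfies the inequality. Classify $x$ by the groups of $a_1(x),\dots,a_K(x)$. □

## 4 Windows and Their Scores

Throughout sections 4 and 5, $1\le K\le\mathrm{poly}(k)$, and $p\ge\lambda$ is an integer exceeding a sufficiently large $C$. We have an oracle for a rational-valued $(K,p)$-tame function $\Phi$. Put
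$$\varepsilon=p^{-5},\qquad M=p^7,\qquad L=p^{7K+9},\qquad\tau=\varepsilon/(2L).$$
An element $y\in G$ is an *almost period* if $|\Phi(x+y)-\Phi(x)|\le\tau$ for all $x$.

Let $\Gamma$ be a finitely generated subgroup of $G\times\mathbb Q^t$. Its projection to $\mathbb Q^t$ is a lattice $\mathcal L$. Let $V$ be the real span of $\mathcal L$, and call $\dim V$ the *rank* of $\Gamma$. The lattice
$$R=\{\ell:(0,\ell)\in\Gamma\}$$
contains $N\mathcal L$, so it also spans $V$. Dual lattices are taken inside $V$. We call $\Gamma$ a *window* if its rank is at most $K+1$ and every nonzero vector of $R$ has length at least $L$. Define
$$\rho_\Gamma(\xi)=\sum_{\ell:\,(\xi,\ell)\in\Gamma}e^{-\pi|\ell|^2}.$$
For fixed $\xi$, the vectors in this sum are at mutual distance at least $L$. So at most one has length at most $p$, and at most $(2i+1)^{K+1}$ have length at most $i$. It follows that
$$\sum_{\ell:\,(\xi,\ell)\in\Gamma,\ |\ell|>p}e^{-\pi|\ell|^2}\le2^{-p}.\tag{1}$$
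In particular, $1\le\rho_\Gamma(0)\le1+2^{-p}$.

**Lemma 4.1.** *There is a nonnegative measure $\mu_\Gamma$ on $G$ with $\hat\mu_\Gamma=\rho_\Gamma$. Every $\xi$ with $(\xi,0)\in\Gamma$ vanishes on its support.*

**Proof.** Let $\Xi\cong\Gamma/(\{0\}\times R)$ be the projection of $\Gamma$ to $G$. For $z\in R^*$, the map $(\xi,\ell)\mapsto e(z\cdot\ell)$ defines a character of $\Xi$, which extends to $G$. Hence
$$G_z=\{x:\ \xi(x)\equiv z\cdot\ell \pmod 1\text{ for all }(\xi,\ell)\in\Gamma\}$$
is a nonempty coset of the subgroup $G_0$. The average of $e(\xi(x))$ over $G_z$ is $e(z\cdot\ell)$ if $(\xi,\ell)\in\Gamma$, and is $0$ if $\xi\notin\Xi$. By Poisson summation over $R$, the measure
$$\mu_\Gamma=\det(R^*)\sum_{z\in R^*}e^{-\pi|z|^2}\,\mathrm{Uniform}(G_z)\tag{2}$$
has the required properties. □

The *score* of a window is
$$S(\Gamma)=\sum_x\mu_\Gamma(x)\Phi(x)=\sum_mc(m)\rho_\Gamma(m\cdot a).$$

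**Lemma 4.2.** *The score can be computed deterministically, with error at most $\varepsilon$, in time polynomial in $p$ and the bit size of $\Gamma$.*

**Proof.** By Fact 1, $R^*$ has a reduced basis $z_1,\dots,z_r$ with $|z_i|\le C/L\le\varepsilon^2$. Let $n_i=\lfloor\varepsilon^2/|z_i|\rfloor$, and tile $R^*$ by translates of $\{\sum_ih_iz_i:0\le h_i<n_i\}$. Keep the at most $C(p/\varepsilon^2)^r$ tiles whose corners have length at most $2p$. By comparison with the Gaussian integral, the other tiles carry mass at most $2^{-p}$ in (2). On each kept tile, replace $e^{-\pi|z|^2}$ by its value at the corner. The relative error is at most $Cp\varepsilon^2$.

For a tile with corner $z$, choose $x\in G_z$ and $x_i\in G_{z_i}$. It remains to average
$$(h_1,\dots,h_r,x')\mapsto\Phi\Big(x+\sum_ih_ix_i+x'\Big)$$
over $0\le h_i<n_i$ and $x'\in G_0$. Regard this as a function on $Z_{n_1}\times\dots\times Z_{n_r}\times G_0$. For any real $\theta$, the Fourier coefficients on $Z_{n_i}$ of $h\mapsto e(\theta h)$, $0\le h<n_i$, have absolute sum $O(\log 2n_i)$. So the Fourier coefficients of our function have absolute sum at most $Cp\prod_i\log2n_i$. By Fact 3, polynomially many evaluations give its average within $\varepsilon/4$. □

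We use three operations on windows.

- **Feeding** $y\in G$, when the rank is at most $K$, gives $\{(\xi,\ell,L\eta):(\xi,\ell)\in\Gamma,\ \eta\equiv\xi(y)\pmod1\}$. The rank rises by one.
- **Pruning** by a nonzero $z\in\mathcal L^*$ with $|z|<1/p$ gives $\{(\xi,\ell)\in\Gamma:z\cdot\ell=0\}$. The rank falls by one.
- **Stretching** by $v\in\mathbb Q^t$ gives $\{(\xi,\ell,v\cdot\ell):(\xi,\ell)\in\Gamma\}$. The rank is unchanged.

Each result is again a window. Part (c) of the next lemma is the central step.

**Lemma 4.3.**

*(a) Feeding an almost period lowers the score by at most $\varepsilon$.*

*(b) Pruning lowers the score by at most $\varepsilon$.*

*(c) If the rank is $K+1$, there is a unit vector $v_0\in V$ such that stretching by any $v$ with $|v-v_0|\le\varepsilon$ lowers the score by at most $\varepsilon$.*

**Proof.** (a) Feeding $y$ multiplies $\rho_\Gamma(\xi)$ by
$$\sum_{\eta\equiv\xi(y)}e^{-\pi L^2\eta^2}=\sum_{h\in\mathbb Z}\gamma_h\,e(h\xi(y)),\qquad\gamma_h=L^{-1}e^{-\pi h^2/L^2}.$$
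The new score is therefore $\sum_h\gamma_h\sum_x\mu_\Gamma(x)\Phi(x+hy)$. We have $\sum_h\gamma_h\ge1$, $\sum_h|h|\gamma_h\le L$ and $\mu_\Gamma(G)\le2$. So the new score is at least $S(\Gamma)-2L\tau=S(\Gamma)-\varepsilon$.

(b) A removed element has $|z\cdot\ell|\ge1$, hence $|\ell|>p$. By (1), the score changes by at most $p2^{-p}$.

(c) Consider the group $\Delta=\{(m,\ell)\in\mathbb Z^K\times V:(m\cdot a,\ell)\in\Gamma\}$ and the subspace
$$U=\operatorname{span}\{\ell:\ (m,\ell)\in\Delta,\ |m|_\infty\le M,\ |\ell|\le5KpM\}.$$
Take any $K+1$ of the pairs in this definition. By Cramer's rule, their first components satisfy a nontrivial integer relation with coefficients at most $K!M^K$ in absolute value. The same combination of their second components lies in $R$ and has length at most $Cp^{7K+8}<L$, so it is zero. Thus $\dim U\le K$. Choose a unit vector $v_0\in V$ orthogonal to $U$.

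Let $E$ be the set of $m$ for which some $(m,\ell)\in\Delta$ has $|\ell|\le p$, and denote this unique vector by $\ell(m)$. We show that $\ell(m)\in U$ for all $m\in E$ outside a set of small weight.

Let $\mathbf e_j$ be the $j$-th unit vector. Call $j$ *active* if there is $(q_j\mathbf e_j,\ell_j)\in\Delta$ with $1\le q_j\le M$ and $|\ell_j|\le2p$, and fix one such pair. Note that $\ell_j\in U$. We define a step $\kappa_j$ in two cases.

- If $j$ is not active, let $\kappa_j=1$.
- If $j$ is active and $\ell_j\ne0$, choose an integer $t_j$ with $2p<t_j|\ell_j|\le4p$, and let $\kappa_j=t_jq_j$.

In both cases, no two elements of $E$ differ by $i\kappa_j\mathbf e_j$ with $1\le i\le M$. Indeed, two such elements would give $(i\kappa_j\mathbf e_j,\ell')\in\Delta$ with $|\ell'|\le2p$. In the first case this makes $j$ active. In the second, $it_j\ell_j-\ell'$ is a nonzero vector of $R$ of length at most $4pM+2p<L$.

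So the $M$ translates of $\{m\in E:m_j\ge M\kappa_j\}$ by $-i\kappa_j\mathbf e_j$, $1\le i\le M$, are disjoint. By monotonicity, each has at least the weight of the set itself. That weight is therefore at most $p/M$. The same holds for $m_j\le-M\kappa_j$. Call $m\in E$ *exceptional* if $|m_j|\ge M\kappa_j$ for some $j$ whose step is defined. The exceptional elements have total weight at most $2Kp/M$.

Let $m\in E$ be unexceptional. For each active $j$, let $h_j$ be $m_j/q_j$ rounded toward zero, and subtract $h_j(q_j\mathbf e_j,\ell_j)$ from $(m,\ell(m))$. We have $|h_j\ell_j|\le4pM$. So the resulting pair $(m',\ell')\in\Delta$ has $|m'|_\infty\le M$ and $|\ell'|\le5KpM$. Hence $\ell'\in U$, and $\ell(m)\in U$.

For these $m$ we have $|v\cdot\ell(m)|\le\varepsilon p$. Stretching multiplies each term $e^{-\pi|\ell|^2}$ by $e^{-\pi(v\cdot\ell)^2}$. Counting long vectors, exceptional elements and unexceptional elements separately, the score changes by at most
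$$p2^{-p}+2Kp/M+p\cdot\pi(\varepsilon p)^2\le\varepsilon.\qquad\square$$

## 5 Finding a Bohr Set Around the Almost Periods

We are given a list $W\subseteq G$ containing some almost periods, which we cannot identify. The following algorithm takes in every element that does not noticeably lower the score.

Say that $\Gamma$ *absorbs* $y$ if there is $z\in\mathbb R^t$ with $|z|\le p/L$ and
$$\xi(y)\equiv z\cdot\ell\pmod1\quad\text{for all }(\xi,\ell)\in\Gamma.$$
The solutions in $V$ of these congruences, if any, form a coset of $\mathcal L^*$. So absorption can be tested by Fact 1. It is preserved by all three operations, by padding $z$ with zeros.

A *net* is a set of at most $(C/\varepsilon)^{K+1}$ vectors in $p^{-8}\mathbb Z^t$ at Hausdorff distance at most $\varepsilon$ from the unit sphere of $V$. We will always have $t\le p^3$, so one is obtained by rounding an $\varepsilon/2$-net of that sphere.

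**The Window Algorithm for $\Phi$ and $W$**

(1) $\Gamma\leftarrow G\times\mathbb Q^0$.

(2) For each $y\in W$ in turn, unless $\Gamma$ absorbs $y$, do

  (2.1) Estimate the scores before and after feeding $y$. If the estimate drops by more than $3\varepsilon$, go to the next $y$. Otherwise feed $y$.

  (2.2) While $\mathcal L^*$ has a nonzero vector of length less than $1/p$, prune by a shortest one.

  (2.3) If the rank is $K+1$, stretch by the vector of a net that gives the largest estimated score, and go to (2.2).

(3) Output the subgroup $H$ generated by the fed elements, and forms $\psi_1,\dots,\psi_r$ with $(\psi_i,\ell_i)\in\Gamma$, where $\ell_1,\dots,\ell_r$ is a reduced basis of $\mathcal L$.

For $y\in G$, write $v_y=(\langle\psi_1(y)\rangle,\dots,\langle\psi_r(y)\rangle)$.

**Lemma 5.1.** *The algorithm runs in time polynomial in $p$ and $|W|$, and $r\le K$. Suppose that $\Phi(0)=1$ and that $Y\subseteq W$ is a nonempty set of almost periods. Then $Y\subseteq H$, and there is a probability measure $\mu$ on $H$ such that:*

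*(a) $\hat\mu\ge0$ and $\mathbf E_{z\sim\mu}\Phi(z)\ge1-1/p$;*

*(b) if $\hat\mu(\xi)\ge p^{-2}$, there is $g\in\mathbb Z^r$ with $\xi=g\cdot\psi$ on $H$ and $|g\cdot v_y|\le p^{-4}$ for all $y\in Y$.*

**Proof.** We first count operations. A fed element is absorbed with $|z|=1/L$, by using its new coordinate. Hence every signed sum of at most $\lambda$ fed elements is absorbed. By Fact 2, there are at most $\lambda$ feedings, and so at most $\lambda$ prunings.

By induction, every nonzero vector of $\mathcal L$ has length at least $1/N$. Thus $\det\mathcal L\ge N^{-K-1}/C$. When no pruning is possible, Fact 1 applied to $\mathcal L^*$ gives $\det\mathcal L\le Cp^{K+1}$. Stretching by $v$ multiplies the determinant by $(1+|\mathrm{proj}_Vv|^2)^{1/2}\in[1.4,1.5]$. Since $\log N\le p$, at most $Cp$ stretchings follow each feeding. There are at most $p^3$ operations in all.

By induction on the operations, the forms $\xi$ with $(\xi,0)\in\Gamma$ are exactly those that vanish on all elements fed so far. We store $\Gamma$ by generators of this group and the pairs $(\psi_i,\ell_i)$. All denominators divide $Np^{8t}$, and no operation multiplies the determinant by more than $L$. So the reduced bases have polynomial bit size, and the time bound follows from Lemma 4.2.

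By Lemma 4.3(a), step (2.1) never rejects an element of $Y$. So the final window absorbs each $y\in Y$, with some vector $z_y$. In particular $H^\perp$ vanishes at $y$, which means $y\in H$.

The initial score is $\Phi(0)=1$. Allowing for estimation errors, a feeding loses at most $5\varepsilon$. By Lemma 4.3, a pruning loses at most $\varepsilon$ and a stretching at most $3\varepsilon$. The final score is thus at least $1-5p^{-2}$. By Lemma 4.1, $\mu=\mu_\Gamma/\rho_\Gamma(0)$ is a probability measure on $H$ satisfying (a).

No pruning is possible at the end, so $|\ell_i|\le C/|\ell_i^*|\le Cp$. Hence $|z_y\cdot\ell_i|<1/2$, and $\langle\psi_i(y)\rangle=z_y\cdot\ell_i$. If $\hat\mu(\xi)\ge p^{-2}$, then (1) gives $(\xi,\ell)\in\Gamma$ with $|\ell|\le p$. Write $\ell=\sum_ig_i\ell_i$. Then $\xi-g\cdot\psi\in H^\perp$, and $|g\cdot v_y|=|z_y\cdot\ell|\le p^2/L\le p^{-4}$. □

A *Bohr set of rank $r$ in a subgroup $H$* is a set
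$$B=\{x\in H:\|\chi_i(x)\|\le\delta_i,\ 1\le i\le r\},$$
where the $\chi_i$ are forms and the $\delta_i\ge0$ are rational. Membership in $B$ can be tested in polynomial time. We next fit such a set tightly around $Y$.

**Lemma 5.2.** *From the output of the algorithm one can compute, in polynomial time, a list of Bohr sets of rank $r$ in $H$. Under the hypotheses of Lemma 5.1, one of them, $B$, has the following properties.*

*(a) $B$ contains every signed sum of at most $\lambda$ elements of $Y$.*

*(b) If $\hat\mu(\xi)\ge p^{-2}$ and $x\in B$, then $\|\xi(x)\|\le C\lambda\max_{y\in Y}\|\xi(y)\|$.*

*(c) If $x\in B$, then $\mathbf E_{z\sim\mu}\Phi(x+z)\ge1-3/p$.*

**Proof.** For each tuple $y_1,\dots,y_h\in W$ with $0\le h\le r$, consider the map $g\mapsto(g\cdot v_{y_1},\dots,g\cdot v_{y_h})$ on $\mathbb Z^r$ and the seminorm $|g|_*=\sum_i|g\cdot v_{y_i}|$. Take a basis of the kernel of this map, together with preimages of a reduced basis of its image. This gives a basis $g^1,\dots,g^r$ of $\mathbb Z^r$ with
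$$\sum_i|n_i|\,|g^i|_*\le C\Big|\sum_in_ig^i\Big|_*.$$
List the Bohr set with $\chi_i=g^i\cdot\psi$ and $\delta_i=\lambda|g^i|_*$.

Now choose the tuple from $Y$ so that the $v_{y_i}$ form a basis of $\operatorname{span}\{v_y:y\in Y\}$ of maximum volume. By Cramer's rule, each $v_y$ with $y\in Y$ has coordinates in $[-1,1]$ in this basis. Thus
$$\max_{y\in Y}|g\cdot v_y|\le|g|_*\le r\max_{y\in Y}|g\cdot v_y|.$$
The first inequality gives (a).

For (b), take $g=\sum_in_ig^i$ from Lemma 5.1(b). Then $\|\xi(y)\|=|g\cdot v_y|\le p^{-4}$ on $Y$. For $x\in B$ we have $\|\xi(x)\|\le\sum_i|n_i|\delta_i\le C\lambda|g|_*$, which proves (b).

Consequently $\hat\mu(\xi)\,|e(\xi(x))-1|\le2p^{-2}$ for every $\xi$ and every $x\in B$. Since $\sum_m|c(m)|\le p$, translation by $x$ changes the mean of $\Phi$ under $\mu$ by at most $2/p$. This proves (c). □

## 6 Boxes and Their Levels

Fix a $(k,s)$-function $f$ with forms $a_j$ and cut sets $T_j$, and put
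$$D=10ks,\qquad\sigma=1/(2D).$$
A *box* is a translate $\Omega=x_\Omega+B$ of a Bohr set $B$ in a subgroup $H_\Omega$. We call $x_\Omega$ its *center*. An *exception* of $\Omega$ is a point $x\in\Omega$ with $f(x)\ne f(x_\Omega)$.

An index $j\le k$ is *resolved* on $\Omega$ if, for some $1\le q\le D$, all values $qa_j(x)$ with $x\in\Omega$ lie in one arc of length at most $1/8$ that misses $qT_j$. A point $x$ is *$j$-close* if $\operatorname{dist}(a_j(x),T_j)\le\sigma$.

- A box has *level $2i$* if there is a set $J\subseteq\{1,\dots,k\}$ of $i$ resolved indices.
- It has *level $2i+1$* if, for such a set $J$, every exception is $j$-close for some $j\in\{1,\dots,k\}\setminus J$.

A box may have several levels, and the learner does not know them. The box $G$ has level $0$. A box of level $2k+1$ has no exceptions. The next lemma covers the exceptions of a box by boxes of higher level.

**Lemma 6.1.** *Given a box $\Omega$ of rank $r\le2k^2$ and a set $X$ of its exceptions, one can compute a list of boxes of rank at most $r+k$, using membership queries and time polynomial in $n$, $s$, $\log N$ and $|X|$.*

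*If $\Omega$ has level $d\le2k$, there is a partition of $G$ into polynomially many clusters, independent of $X$, with the following property. For $x_0\in X$, let $Y$ consist of the differences $x-x_0$, where $x\in X$ lies in the cluster of $x_0$. Then some listed box has level $d+1$ and contains $x_0+y$ for every signed sum $y$ of at most $\lambda$ elements of $Y$.*

**Proof.** *The construction.* Let $\chi_i,\delta_i$ define $\Omega$. Let $F(x)=1$ if $f(x)\ne f(x_\Omega)$ and $\|\chi_i(x-x_\Omega)\|\le\delta_i$ for all $i$, and let $F(x)=0$ otherwise. This is a $(K,s)$-function with $K=k+r$ and $a_{k+i}=\chi_i$. On the coset $x_\Omega+H_\Omega$, it is the indicator of the exceptions.

Choose a polynomially bounded $p$, as in section 4, with $p\ge(3s\log N)^K$ and $p\ge4(4D)^k$. Put $L_0=3Ks/\tau$ and $\Lambda=2DKL_0$. For each $x_0\in X$, let $W=X-x_0\subseteq H_\Omega$. For each $u_1,\dots,u_K\in W$, let
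$$\Phi(x)=\mathbf E_u\,F(x_0+x+u),\qquad u=\sum_jh_ju_j,$$
where the $h_j$ are independent and uniform in $\{0,\dots,L_0-1\}$. This function is tame by Lemma 3.1, and each value costs $L_0^K$ evaluations of $F$. Run the Window Algorithm on $\Phi$ and $W$, and list $x_0+B$ for every $B$ produced by Lemma 5.2.

*The right choice.* Take the clusters of Lemma 3.2 for $F$, $D$ and $\Lambda$. Fix $x_0$ and $Y$. Let $u_j\in Y$ attain $\theta_j=\max_{y\in Y}\|a_j(y)\|$. Then
$$\Lambda\theta_j<\operatorname{dist}(a_j(x_0),T_j^+)\le1/2,\qquad\|a_j(u)\|\le KL_0\theta_j\le\sigma/2.\tag{3}$$
As $KL_0\le\Lambda$, moving from $x_0$ to $x_0+u$ crosses no cut point. So $\Phi(0)=1$.

Every $y\in Y$ is an almost period. Indeed, let $x'=x_0+x+u$. If $F(x'+y)\ne F(x')$, then $a_j(x')$ is within $\theta_j$ of $T_j$ for some $j$ with $\theta_j>0$. As $h_j$ varies with the other $h_i$ fixed, $a_j(x')$ takes $L_0$ values spaced $\theta_j$ apart in an arc of length less than $1/2$. At most $3s$ of them are within $\theta_j$ of $T_j$. Hence $|\Phi(x+y)-\Phi(x)|\le3Ks/L_0=\tau$.

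Let $\mu$ and $B$ be given by Lemmas 5.1 and 5.2, and let $\Omega'=x_0+B$. This box contains the required signed sums, and it remains to find its level. Let $\nu$ be the distribution of $x_0+z+u$, with $z\sim\mu$ independent of $u$. Since $H\subseteq H_\Omega$, the exceptions of $\Omega$ have $\nu$-measure at least $1-1/p$. Also $|\hat\nu|\le\hat\mu$.

*Claim 1. If $j\le k$, $1\le q\le D$ and $|\hat\nu(qa_j)|\ge1/(2D)$, then $j$ is resolved on $\Omega'$ with this $q$.*

By Lemma 5.2(b) and (3), every $x\in\Omega'$ satisfies
$$\|qa_j(x-x_0)\|\le C\lambda q\theta_j\le\frac{q\Lambda\theta_j}8\le\frac18\operatorname{dist}(qa_j(x_0),qT_j).$$
The last distance is positive and at most $1/2$, which proves the claim.

*Claim 2. Let $J$ witness the level $d$ of $\Omega$. Each $j\in J$ is resolved on $\Omega'$ with the same $q$ as on $\Omega$.*

With $\nu$-probability at least $1-1/p$, the value of $qa_j$ lies in a fixed arc of length $1/8$. So $|\hat\nu(qa_j)|\ge(1-1/p)\cos(\pi/8)-1/p\ge1/2$, and Claim 1 applies.

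*Claim 3. Every exception of $\Omega'$ is $j$-close for some $j\in\{1,\dots,k\}\setminus J$.*

Let $x\in\Omega'$ be $j$-close for no such $j$. We show that $f(x)=f(x_0)$. The function $\max(0,1-2\|\theta\|/\sigma)$ has nonnegative Fourier coefficients and mean $\sigma/2$. Since $\hat\mu\ge0$, expanding the product below gives
$$\Pr_{z\sim\mu}\big[\|a_j(z)\|\le\sigma/2\text{ for all }j\le k\big]\ \ge\ \mathbf E\prod_{j\le k}\max\Big(0,1-\frac{2\|a_j(z)\|}\sigma\Big)\ \ge\ (\sigma/2)^k\ \ge\ \frac4p.$$
By Lemma 5.2(c), $F(x+z+u)=1$ with probability at least $1-3/p$. So both events occur for some $x'=x+z+u$. This point lies in $x_\Omega+H_\Omega$. Hence $x'\in\Omega$ and $f(x')=f(x_0)$. By (3), $\|a_j(x'-x)\|\le\sigma$ for all $j\le k$.

Consider the shortest arc $I_j$ from $a_j(x)$ to $a_j(x')$. For $j\notin J$, it misses $T_j$ because $x$ is not $j$-close. For $j\in J$, the arcs that resolve $j$ on $\Omega$ and on $\Omega'$ both contain $qa_j(x_0)$. Their union is an arc $A$ of length at most $1/4$ that misses $qT_j$ and contains $qa_j(x)$ and $qa_j(x')$. The arc $qI_j$ has length at most $q\sigma\le1/2$, so it is the shortest arc between these two points. Thus $qI_j\subseteq A$, and again $I_j$ misses $T_j$. Therefore $f(x)=f(x')=f(x_0)$.

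*Claim 4. If $d$ is odd, some $j\in\{1,\dots,k\}\setminus J$ is resolved on $\Omega'$.*

Every exception of $\Omega$ is $j$-close for some such $j$, and there are at most $ks$ cut points. So for some such $j$ and some $t\in T_j$, the event $\|a_j(x)-t\|\le\sigma$ has $\nu$-probability at least $1/(2ks)$. The Fejér kernel
$$\mathcal F(\theta)=\sum_{|q|<D}(1-|q|/D)\,e(q\theta)=\frac1D\Big(\frac{\sin\pi D\theta}{\sin\pi\theta}\Big)^2$$
is nonnegative, and it is at least $4D/\pi^2>0.4D$ for $\|\theta\|\le\sigma$. Hence $\mathbf E_\nu\mathcal F(a_j(x)-t)\ge0.4D/(2ks)=2$. The constant term contributes 1, so $|\hat\nu(qa_j)|\ge1/(2D)$ for some $1\le q<D$. Now apply Claim 1.

Thus $\Omega'$ has level $d+1$, by Claims 2 and 3 if $d$ is even and by Claims 2 and 4 if $d$ is odd. □

## 7 The Learning Algorithms

We define a learner $A(\Omega,d)$ that maintains a hypothesis on a box $\Omega$ and receives counterexamples in $\Omega$. It works on the assumption that $\Omega$ has level $d$. It is allowed $M_d$ counterexamples, where $M_{2k+1}=0$ and the other bounds are specified below.

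**The Box Algorithm $A(\Omega,d)$**

(1) Query $f(x_\Omega)$. Start with $X\leftarrow\emptyset$ and an empty list of children.

(2) The hypothesis at $x$ is that of the first child whose box contains $x$. If there is no such child, it is $f(x_\Omega)$.

(3) On a counterexample $x$, do one of the following.

  (3.1) If a child made the prediction, pass $x$ to that child. If the child has already received $M_{d+1}$ counterexamples, delete it instead.

  (3.2) Otherwise add $x$ to $X$, apply Lemma 6.1, and append a child $A(\Omega',d+1)$ for each listed box $\Omega'$.

**Theorem 7.1.** *Every $(k,s)$-function on $Z_N^n$ can be learned exactly, with equivalence and membership queries, in deterministic time $(ns\log N)^{\mathrm{poly}(k)}$.*

**Proof.** Run $A(G,0)$ with center $0$, and submit its hypotheses as equivalence queries. The boxes at depth $d$ have rank at most $dk$. Every point added in (3.2) is an exception, so Lemma 6.1 applies.

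Let $P$ bound the number of clusters in that lemma, and let $Q$ bound the length of its list when $|X|\le P(\lambda+1)$. Define
$$M_d=P(\lambda+1)\big(1+Q(M_{d+1}+1)\big).$$
We show by downward induction that, if $\Omega$ has level $d$, no sequence of counterexamples to $A(\Omega,d)$ is longer than $M_d$. This holds for $d=2k+1$, since such a box has no exceptions.

Let $d\le2k$. By induction, a child whose box has level $d+1$ is never deleted. Let $x_0,x_1,\dots$ be the points of one cluster in the order in which they enter $X$. For $1\le i\le\lambda+1$, after $x_{i-1}$ enters, such a child covers $x_0+y$ for every signed sum $y$ of $x_1-x_0,\dots,x_{i-1}-x_0$. A point that enters $X$ lies in no child's box. So $x_i-x_0$ is not one of these sums.

By Fact 2, each cluster contributes at most $\lambda+1$ points to $X$. Thus (3.2) occurs at most $P(\lambda+1)$ times. Each occurrence creates at most $Q$ children, and each child accounts for at most $M_{d+1}+1$ counterexamples. This completes the induction.

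Since $G$ has level $0$, the algorithm stops after at most $M_0$ counterexamples. The numbers $P$ and $Q$ are polynomial and the depth is $2k+1$, so $M_0\le(ns\log N)^{\mathrm{poly}(k)}$. Every learner, whether or not its box has the assumed level, processes at most $M_0$ counterexamples. It therefore does polynomial work of its own and creates polynomially many children. Multiplying over the $2k+1$ depths bounds the total time and the size of the hypotheses. □

We now combine the blocks. The argument is that for multiplicity automata [5], with each transition weight learned by Theorem 7.1.

**Theorem 7.2.** *Every decision tree over $Z_N^n$ with module nodes, interval edges, $s$ leaves and $k$ forms per block can be learned exactly, with equivalence and membership queries, in deterministic time $(ns\log N)^{\mathrm{poly}(k)}$.*

**Proof.** Write $x=(x^1,\dots,x^b)$ by blocks, and let $f$ be the target. The tree has fewer than $2s$ edges. So fixing all blocks but one leaves a $(k,2s)$-function. Also, $f$ is a sum over $GF(2)$ of at most $s$ products of one-block functions, one product for each positive leaf. Hence, for each $i$, the matrix $(f(u,v))$ indexed by prefixes $u=(x^1,\dots,x^i)$ and the complementary suffixes $v$ has rank at most $s$ over $GF(2)$.

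Ask an equivalence query with the zero function. Unless $f=0$, this gives a positive example. For $1\le i<b$ we maintain a set $U_i$ of prefixes and a set $V_i$ of suffixes such that $A_i=(f(u,v))_{u\in U_i,v\in V_i}$ is square and invertible over $GF(2)$. Initially these sets hold the prefix and the suffix of the positive example. Let $U_0$ and $V_b$ contain only the empty word, and put
$$B_i(y)=(f(u,y,v))_{u\in U_{i-1},\,v\in V_i}.$$
Each entry of $B_i$ is a $(k,2s)$-function of $y$ for which we can answer membership queries. For each entry, run a copy of the algorithm of Theorem 7.1 up to its next equivalence query. Let $\tilde B_i$ be the matrix of pending hypotheses, and submit
$$h(x)=\tilde B_1(x^1)A_1^{-1}\tilde B_2(x^2)\cdots A_{b-1}^{-1}\tilde B_b(x^b).$$

On a counterexample $x$, compute every $B_i(x^i)$ by membership queries. If some entry of $\tilde B_i(x^i)$ is wrong, give $x^i$ to the corresponding copy.

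Otherwise, query the row vectors $\alpha_i=(f(x^1,\dots,x^i,v))_{v\in V_i}$. We have $\alpha_1=B_1(x^1)$ and $\alpha_b=f(x)\ne h(x)$. So for some $i<b$, the vectors $\alpha_iA_i^{-1}B_{i+1}(x^{i+1})$ and $\alpha_{i+1}$ differ in some column $v$. Add $(x^1,\dots,x^i)$ to $U_i$ and $(x^{i+1},v)$ to $V_i$. The enlarged $A_i$ is invertible, because its Schur complement is this nonzero difference. Start new copies for the new entries of $B_i$ and $B_{i+1}$, and keep the old copies.

By the rank bound, there are at most $bs$ enlargements and at most $bs^2$ copies. Theorem 7.1 bounds the time and the number of counterexamples of each copy. □

**Remark 7.3.** *Theorem 7.1 covers all translates of Bohr sets of rank $k$ in $Z_N^n$. For prime $N$, it covers every union of $s$ arithmetic progressions in $Z_N$ that have at most $k$ different common differences, all unknown. By the standard conversion [3], both theorems also give PAC algorithms with membership queries under every distribution.*

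**Remark 7.4.** *An algorithm for our trees with $n=1$ and time polynomial in $s$ and $\log N$, with no bound on $k$, would learn boolean DNF in polynomial time with equivalence and membership queries.*

To see this, let $N$ be the product of the first $t$ primes $p_1,\dots,p_t$. Encode an assignment in $\{0,1\}^t$ by the $x\in Z_N$ having those residues. For $d\mid N$, the value $(N/d)x \bmod N$ equals $(N/d)(x\bmod d)$. So one binary node tests whether $x\bmod p_i\in\{0,1\}$. One binary node also tests a whole term, which is a congruence modulo the product of its primes. A DNF with $m$ terms thus becomes a tree with at most $t+m+1$ leaves that rejects all invalid encodings. Membership queries are answered by decoding, and equivalence queries by restricting the hypothesis to valid encodings.

## 8 Concluding Remarks

For any fixed number of hidden module functions per variable, or per block of variables, decision trees with interval edges are exactly learnable in time polynomial in $\log N$. The result is one of learnability. The degree of the polynomial is large, and the algorithms of [6] and [12] use far fewer queries on the trees they were designed for, the latter when $N$ has few divisors.

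Three questions remain. Can the running time be reduced to $g(k)\,(ns\log N)^{O(1)}$ for some function $g$? Can the hypotheses be trees of the same kind as the target? Can Theorem 7.2 be proved when the partition into blocks is also unknown?
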